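\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\newcommand{\proof}{\noindent\textbf{Proof:} }
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\title{\bf Decreasing Risk Aversion and the Wealth Threshold\\ Under a Risk Capacity Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a retiree whose dollar position in several risky assets is capped. Mortality and the cap may depend on age, and the market and preferences may switch with a finite Markov chain that is independent of the return shocks. Suppose that the utilities of consumption and bequest are $C^3$, satisfy Inada and growth conditions, and have absolute risk aversion decreasing to zero. We prove that the value function is $C^3$ in wealth and has strictly decreasing absolute risk aversion. Hence, at each age and in each state, the cap binds exactly above one wealth level. This removes all four hypotheses on the value function from the threshold theorem of Tian and Zhu, which concerns one stock, constant coefficients and power utility. Monotone risk aversion cannot be dropped for either utility. In the model of Tian and Zhu we also prove that the optimal investment is strictly increasing and strictly concave in wealth below the threshold.
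\end{abstract}

\section{Introduction}

A retiree cannot repair a market loss out of future wages, so it is natural to limit the number of dollars at risk. Tian and Zhu (2020) call such a limit a \emph{risk capacity constraint}. It leads to simple advice if the capacity is fully used above one wealth level and only partly used below it. This structure is not automatic, because the demand for risk depends on the value function, which the constraint itself changes.

Tian and Zhu (2020, Proposition 3) obtain such a threshold for one stock, zero interest, constant mortality, and a common power utility of consumption and bequest. They assume four properties of the unknown value function: it is $C^2$, the constraint is slack near zero wealth, the marginal value has power order, and a certain expression in the marginal value changes sign at most once. They check the last, ``single crossing'' condition only when consumption or bequest is absent.

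The closest later work is Tian and Zhu (2022). For one stock and constant coefficients, that paper proves $C^2$ smoothness for a class of nonnegative utilities of consumption and wealth, extending Zariphopoulou (1994). Its threshold theorem still requires a sign condition on the marginal value. At zero interest, this condition holds for utility of consumption alone, and it becomes a condition on the utility function for utility of wealth alone. With both motives present, the threshold remains conditional there even for power utility. For an affine borrowing limit and power utility of consumption, a threshold was obtained earlier by Vila and Zariphopoulou (1997) under a restriction on the parameters.

Our main result, Proposition \ref{p:main}, assumes nothing about the value function and holds in a much larger model. There are several risky assets and a nonnegative interest rate. Mortality and capacity depend on age, and an independent finite Markov chain describes market regimes and health. The two utilities may differ. Apart from smoothness, Inada and growth conditions, we ask only that their absolute risk aversion decrease to zero. We show that the value function then has strictly decreasing absolute risk aversion. The threshold is the unique wealth at which this risk aversion equals an explicit number.

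Two further results complement this one. First, decreasing absolute risk aversion is the right hypothesis. Any smooth utility that satisfies the Inada and growth conditions but violates this hypothesis loses the threshold property in some one-stock market, whether it is used for consumption or for bequest. Second, in the original power utility model we determine the shape of the optimal policy. This proves two properties that Tian and Zhu (2020, Section 6.4) use without proof.

Inheritance of decreasing absolute risk aversion is known in complete markets; see Borell (2007), Xia (2011), and K\"allblad and Zariphopoulou (2017). Bian, Miao and Zheng (2011) obtain it under cone constraints. In those settings the dual equation is linear, and a dollar cap destroys this linearity. Like Vila and Zariphopoulou (1997) and Tian and Zhu (2020), we differentiate the HJB equation. We do so once more than they do, and find a pair of first-order equations that preserves signs. We pass to many states through Pratt's (1964) observation that sums preserve decreasing absolute risk aversion. We pass to age dependence through the time randomization of Carr (1998); see also Bouchard, El Karoui and Touzi (2005).

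Section 2 sets up the problem, and Section 3 gives the threshold theorem and its converse. Section 4 treats power utility, Section 5 discusses retirement portfolios, and Section 6 concludes. Appendix A contains the proofs, and Appendix B states the parabolic estimates that they use.

\section{An Optimal Portfolio Choice Problem}

\subsection{Investment opportunities}

Information is generated by an $n$-dimensional Brownian motion $Z$ and an independent Markov chain $\xi$ on a finite set $I$. The chain has generator $(q_{ij})$, and we put $q_i=-q_{ii}$. In state $i$ the interest rate is $r_i\ge0$, the vector of expected excess returns is $\mu_i\in\R^n$, and the volatility matrix $\sigma_i$ is invertible. Let $\Sigma_i=\sigma_i\sigma_i^\top$. With dollar positions $X_s$ and consumption rate $c_s$, wealth follows
\begin{equation}\label{wealth}
dW_s=(r_{\xi_s}W_s+\mu_{\xi_s}\cdot X_s-c_s)\,ds+X_s^\top\sigma_{\xi_s}\,dZ_s .
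\end{equation}

\subsection{Investor}

At age $t$ and in state $i$, the investor discounts at rate $\delta_i(t)$ and receives the utility flow $u_i(c)+\beta_i(t)v_i(W)$. The functions $\delta_i$ and $\beta_i$ are positive and locally Lipschitz on $[0,\infty)$. Utilities are defined at zero by their limits, which may be $-\infty$.

Write $A_f=-f''/f'$. Let $\cD$ be the class of $f\in C^3(0,\infty)$ such that $f'>0>f''$, $A_f$ is nonincreasing, and $A_f(\infty)=0$. It contains all constant relative risk aversion utilities. Since $A_f$ is nonincreasing exactly when $f'$ is log-convex, and $A_{f+g}\le\max(A_f,A_g)$, the class is closed under positive linear combinations.

\noindent\emph{Assumption A.} Each $u_i$ and each $v_i$ is identically zero or belongs to $\cD$. If $u_i\not\equiv0$, then $u_i'(0+)=\infty$. If $u_i\equiv0$, then $v_i'(0+)=\infty$.

\subsection{Risk capacity constraint}

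Let $\mathcal C_i\subseteq\R^n$ be a closed convex cone containing some $X$ with $\mu_i\cdot X>0$, and let $\|\cdot\|_i$ be a norm. The capacity $L_i(t)$ is positive and locally Lipschitz. Positions must lie in
\[
K_i(t)=\{X\in\mathcal C_i:\ \|X\|_i\le L_i(t)\}.
\]
The cone can prohibit short sales. The norm can measure the total amount invested, the largest position, or the dollar volatility. The constraint $0\le X\le L$ is the simplest case.

\subsection{An optimal portfolio choice problem}

Start from $W_t=w>0$ and $\xi_t=i$. A progressively measurable policy $(c,X)$ is admissible if $c$ is nonnegative and locally integrable, $X_s\in K_{\xi_s}(s)$, and $W_s\ge0$ for all $s\ge t$. With $\Delta_s=\exp(-\int_t^s\delta_{\xi_\tau}(\tau)d\tau)$, the value function is
\begin{equation}\label{value}
V_i(t,w)=\sup_{(c,X)}\E\int_t^\infty\Delta_s\{u_{\xi_s}(c_s)+\beta_{\xi_s}(s)v_{\xi_s}(W_s)\}\,ds .
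\end{equation}

\noindent\emph{Assumption B.} There are constants $M,m>0$, $\gamma\in(0,1)$ and $\delta_0>\gamma\max_ir_i$ such that, for all $i$, $t\ge0$ and $x>0$,
\begin{gather*}
-M(1+x^{-m})\le u_i(x),\,v_i(x)\le M(1+x^\gamma),\\
\delta_i(t)\ge\delta_0,\qquad \beta_i(t)\le M\delta_i(t),\qquad L_i(t)\le M .
\end{gather*}
When interest is zero, any $\delta_0>0$ is allowed. The problem without a cap need not have a finite value.

\subsection{The characterization of the value function}

For functions of $(t,w)$, primes denote derivatives in $w$. For $U=(U_i)_{i\in I}$ let
\[
\cL_i^{c,X}U=\partial_tU_i+(r_iw+\mu_i\cdot X-c)U_i'+\tfrac12X^\top\Sigma_iX\,U_i''+\sum_jq_{ij}U_j-\delta_i(t)U_i .
\]
The HJB system is
\begin{equation}\label{hjb}
\sup_{c\ge0,\ X\in K_i(t)}\{\cL_i^{c,X}U+u_i(c)\}+\beta_i(t)v_i(w)=0,\qquad i\in I .
\end{equation}

\begin{Prop}\label{p:smooth}
Under Assumptions A and B, $V_i$ and $V_i'$ belong to $C^{1,2}([0,\infty)\times(0,\infty))$, $V_i'>0>V_i''$, and $V$ solves \eqref{hjb}. Let $a_i=-V_i''/V_i'$. The feedback policy
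\begin{equation}\label{feedback}
c_i^*=(u_i')^{-1}(V_i'),\qquad
X_i^*=\mathop{\rm argmax}_{X\in K_i(t)}\Big\{\mu_i\cdot X-\frac{a_i(t,w)}2X^\top\Sigma_iX\Big\},
\end{equation}
with $c_i^*=0$ if $u_i\equiv0$, is optimal. Under it, \eqref{wealth} has a unique strong solution, and this solution stays positive.
\end{Prop}
\proof See Appendix A. \qed

Thus wealth affects the portfolio only through the absolute risk aversion $a_i$.

\section{Characterization of the constrained region}

\subsection{The unconstrained and constrained region}

Let $x_i^0\ne0$ maximize $\mu_i\cdot X-\frac12X^\top\Sigma_iX$ over the cone $\mathcal C_i$. If the cap were ignored, the maximizer in \eqref{feedback} would be $x_i^0/a_i$. Accordingly, the unconstrained and constrained regions are
\[
\mathcal U_i(t)=\Big\{w>0:\frac{\|x_i^0\|_i}{a_i(t,w)}\le L_i(t)\Big\},\qquad
\mathcal B_i(t)=(0,\infty)\setminus\mathcal U_i(t).
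\]
The next proposition is the main result.

\begin{Prop}\label{p:main}
Under Assumptions A and B, the following hold for every $i\in I$ and $t\ge0$.
\begin{enumerate}
\item[(a)] $a_i'(t,w)<0$ for all $w>0$. Moreover, $a_i(t,0+)=\infty$ and $a_i(t,\infty)=0$.
\item[(b)] The equation $a_i(t,w)=\|x_i^0\|_i/L_i(t)$ has a unique root $W_i^*(t)$. It is continuous in $t$, and
\[
\mathcal U_i(t)=(0,W_i^*(t)],\qquad \mathcal B_i(t)=(W_i^*(t),\infty).
\]
\item[(c)] On $\mathcal U_i(t)$ we have $X_i^*=x_i^0/a_i$, and $\|X_i^*\|_i$ increases strictly from $0$ to $L_i(t)$. On $\mathcal B_i(t)$ we have $\|X_i^*\|_i=L_i(t)$. Both $\mu_i\cdot X_i^*$ and $X_i^{*\top}\Sigma_iX_i^*$ are nondecreasing in wealth on $(0,\infty)$.
\end{enumerate}
\end{Prop}
\proof See Appendix A. \qed

For one stock, one state, constant coefficients, zero interest and power utility, part (b) is the conclusion of Tian and Zhu (2020, Proposition 3), now with none of their four hypotheses. Proposition \ref{p:smooth} also supplies, for every risk aversion, the smoothness on which their solution of the pure bequest problem is conditional. Part (a) says more than the existence of a threshold. With several assets, the portfolio can keep changing after the cap is reached, and (a) shows that its mean and variance can only rise with wealth.

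\subsection{Necessity of decreasing risk aversion}

\begin{Prop}\label{p:converse}
Let $f\in C^3(0,\infty)$ satisfy $f'>0>f''$, $f'(0+)=\infty$ and the utility bounds in Assumption B. Suppose that $A_f$ is not nonincreasing. Consider one stock, one state, constants $\delta,\sigma>0$, $\beta=1$ and the constraint $0\le X\le L$, with either
\[
\text{\rm(i)}\ \ u\equiv0,\ v=f,\ r=0,\qquad\text{or}\qquad\text{\rm(ii)}\ \ u=f,\ v\equiv0,\ r=\delta .
\]
In each case there are $\mu,L>0$ and wealth levels $w_1<w_2$ such that the constraint binds at $w_1$ and is slack at $w_2$.
\end{Prop}
\proof See Appendix A. \qed

Tian and Zhu (2022, Proposition 2) obtain a threshold for utility of consumption alone at zero interest, with no monotonicity of risk aversion. Case (ii) shows that this does not extend to all positive interest rates.

\section{The optimal policy for power utility}

We return to the model of Tian and Zhu (2020). There is one stock with $\mu,\sigma>0$, one state, $r=0$, a constant $\delta>0$, and the constraint $0\le X\le L$. The utility flow is
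\begin{equation}\label{crra}
\frac{\alpha c^{1-R}+\beta W^{1-R}}{1-R},\qquad \alpha,\beta\ge0,\quad\alpha+\beta>0,\quad R>0,\quad R\ne1 .
\end{equation}
Assumptions A and B hold, where $\beta=0$ is read as $v\equiv0$.

\begin{Prop}\label{p:power}
In this model:
\begin{enumerate}
\item[(a)] $X^*$ has a positive, strictly decreasing derivative on $(0,W^*)$. Hence it is concave on $(0,\infty)$.
\item[(b)] $X^*(w)/w$ is strictly decreasing on $(0,\infty)$ and is smaller than $\mu/(R\sigma^2)$.
\item[(c)] If $\alpha>0$, then $c^*$ is strictly convex on $(0,W^*]$.
\end{enumerate}
\end{Prop}
\proof See Appendix A. \qed

Part (b) proves the declining portfolio share that Tian and Zhu (2020) observe numerically. It also shows that the cap lowers investment before it binds, an effect that Vila and Zariphopoulou (1997) study for borrowing limits. By part (c), the concavity of consumption found by Carroll and Kimball (1996) in other settings fails here.

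\section{Applications to optimal retirement portfolio}

\subsection{Mortality, health and bequest}

Suppose that the retiree has time preference $\delta$, dies with locally Lipschitz intensity $\lambda_i(t)>0$, and values the estate by $v_i$. Averaging over the time of death gives \eqref{value} with $\delta_i(t)=\delta+\lambda_i(t)$ and $\beta_i(t)=\lambda_i(t)$. Assumption B does not bound $\lambda_i$, so Gompertz mortality is covered, with a level that may depend on health. The class $\cD$ also contains the luxury bequest utility $(b+w)^{1-R}/(1-R)$, $b>0$, whose exponent may differ from that of consumption. Under Assumptions A and B, such a retiree has one continuous threshold curve over age for each state of health and of the market.

\subsection{The effect of the capacity}

\begin{Cor}\label{c:cap}
In the model of Section 4, $W^*/L$ does not depend on $L$ and exceeds $R\sigma^2/\mu$. For $w<W^*$,
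\[
\frac{\partial X^*}{\partial w}>0,\qquad 0<\frac{\partial X^*}{\partial L}<1 .
\]
\end{Cor}
\proof See Appendix A. \qed

These inequalities include conditions (a) and (b) of Tian and Zhu (2020, Section 6.4).

\section{Conclusion}

Under Assumptions A and B, the value function inherits decreasing absolute risk aversion in the presence of a risk capacity constraint. This gives a unique wealth threshold at every age and in every state. Our proofs use continuous prices and the independence of the state process from the return shocks. They do not cover price jumps, correlated factors or pension income.

\setcounter{equation}{0}
\renewcommand{\theequation}{A-\arabic{equation}}
\section*{Appendix A. Proofs}

Lemmas \ref{l:H}--\ref{l:reg} use neither the monotonicity of $A_f$ nor its limit at infinity, so they also apply in the setting of Proposition \ref{p:converse}. We often drop the index $i$, and $k$ denotes a positive constant that may change.

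For $p>0$ let $\tilde u(p)=\sup_{c\ge0}\{u(c)-cp\}$. Let $C(y)=(u')^{-1}(e^{-y})$, with $C\equiv0$ if $u\equiv0$. Then $\tilde u$ is convex and $\tilde u'(e^{-y})=-C(y)$. If $u\not\equiv0$, then $C\in C^2(\R)$ and $C'=1/A_u(C)>0$. Define
\[
H(a)=\max_{X\in K}\{\mu\cdot X-\tfrac a2X^\top\Sigma X\}\quad(0\le a<\infty),\qquad H(\infty)=0 .
\]
For $0<a<\infty$, let $X(a)$ be the maximizer and put $D(a)=\frac12X(a)^\top\Sigma X(a)$. We write $H(t,a)$ and $D(t,a)$ when $L$ depends on age.

\begin{lem}\label{l:H}
The functions $H$, $X$ and $D$ are locally Lipschitz in $(t,a)$ for $a>0$. For fixed $t$, $H'=-D<0$, $D$ is nonincreasing, and $H$ is a homeomorphism of $[0,\infty]$ onto $[0,H(0)]$. If $a\ge\|x^0\|/L$, then $X(a)=x^0/a$ and $H(a)$ is a positive constant times $1/a$. For smaller $a$, $\|X(a)\|=L$.
\end{lem}
\proof The point $X(a)$ is the projection of $\Sigma^{-1}\mu/a$ on $K$ in the inner product given by $\Sigma$. Also $X(a)=LX^1(La)$, where $X^1$ corresponds to capacity one. This gives the Lipschitz property. Small positions with $\mu\cdot X>0$ show that $H(a)>0$, so $X(a)\neq0$. The function $H$ is convex, and $H'=-D$ by the envelope theorem. The unique maximizer over the cone is $x^0/a$, so it equals $X(a)$ when it is feasible. Conversely, if $\|X(a)\|<L$, then $X(a)$ is a local, hence global, maximizer over the cone. \qed

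\begin{lem}\label{l:bounds}
There are positive constants $b,B,B',\varepsilon$, independent of $(q_{ij})$, such that
\[
\Psi(w):=-B'(1+w^{-m})\le V_i(t,w)\le\Phi(w):=B(b+w)^\gamma .
\]
The function $\Phi$ is a supersolution of \eqref{hjb}, that is, it makes the left side nonpositive. For every admissible policy, the positive part of the integrand in \eqref{value} is integrable, and $\E[\Delta_T\Phi(W_T)]\le e^{-\varepsilon(T-t)}\Phi(w)$. Finally, $V_i(t,\cdot)$ is concave.
\end{lem}
\proof Let $\bar r=\max r_i$, and let $\bar\mu$ bound $\mu_i\cdot X$ on all the sets $K_i(t)$. Choose $b\ge1$ and $\theta>0$ with $\gamma(\bar r+\bar\mu/b)\le(1-3\theta)\delta_0$. The supremum of $Mc^\gamma-c\Phi'(w)$ over $c$ is $kB^{-\gamma/(1-\gamma)}(b+w)^\gamma$. So for large $B$,
\[
M(1+c^\gamma)-c\Phi'\le\theta\delta_0\Phi,\qquad \beta_i(t)M(1+w^\gamma)\le\theta\delta_i(t)\Phi .
\]
Put $g=M(1+c^\gamma)+\beta_i(t)M(1+w^\gamma)$ and $\varepsilon=\theta\delta_0$. Then $\cL_i^{c,X}\Phi+g\le-\varepsilon\Phi$. Hence $e^{\varepsilon(s-t)}\Delta_s\Phi(W_s)+\int_t^s\Delta_\tau g_\tau\,d\tau$ is a nonnegative local supermartingale. Since $g$ dominates the utility flow, all the upper estimates follow.

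For the lower bound take $X=0$ and $c=\delta_0W/(2m)$. Then $W_s^{-m}\le w^{-m}\Delta_s^{-1/2}$, so the utility flow is at least $-k(1+w^{-m})\delta_{\xi_s}(s)\Delta_s^{-1/2}$. Now use $\int_t^\infty\delta_{\xi_s}(s)\Delta_s^{1/2}ds=2$. Concavity holds because \eqref{wealth} is linear, the constraints are convex and the utilities are concave. \qed

\begin{lem}\label{l:marg}
Let $\omega=\min_j(u_j'+v_j')$. Let $\ell\ge1$ be such that, starting from $\xi_t=i$, with probability at least $1/2$ we have $\delta_{\xi_s}(s)\le\ell$ and $\beta_{\xi_s}(s)\ge1/\ell$ throughout $[t,t+1]$. Then
\[
V_i'(t,w+)\ge\frac{e^{-\ell}}{16\ell}\,\omega(M_1w),
\]
where $M_1$ depends only on $\bar r$ and $\bar\kappa=\frac12\max_j\mu_j^\top\Sigma_j^{-1}\mu_j$.
\end{lem}
\proof Take an admissible policy with finite expected utility, and put $Y_s=w+W_s+\int_t^sc_\tau d\tau$. By It\^o's formula, the drift of $\sqrt Y$ is
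\[
\frac{rW+\mu\cdot X}{2\sqrt Y}-\frac{X^\top\Sigma X}{8Y^{3/2}}\le(\bar r/2+\bar\kappa)\sqrt Y .
\]
The maximal inequality for nonnegative supermartingales gives a constant $M_0$ such that $\sup_{[t,t+1]}Y\le M_0w$ with probability at least $3/4$. This event meets the event in the statement in a set of probability at least $1/4$. On that set, $W_s\le M_0w$ on $[t,t+1]$, and $c_s\le2M_0w$ on at least half of this interval.

Given extra initial wealth $h\in(0,w]$, keep the same $X$ and raise consumption by $h/2$ during $[t,t+1]$. Since $r_j\ge0$, wealth stays higher by at least $h/2$ forever. With $M_1=2M_0+1$, expected utility therefore rises by at least $\frac14\cdot\frac12\cdot e^{-\ell}\cdot\frac h2\cdot\omega(M_1w)/\ell$. Take the supremum over policies and let $h\downarrow0$. \qed

Under Assumption A, any function $p(w)\ge k\,\omega(M_1w)$ satisfies
\begin{equation}\label{ends}
p(0+)=\infty,\qquad \lim_{w\to\infty}e^{\eta w}p(w)=\infty\quad\text{for every }\eta>0 .
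\end{equation}
The first property uses only the Inada condition. The second follows from $A_f(\infty)=0$.

\begin{lem}\label{l:ver}
Let $U\in C^{1,2}$ be nondecreasing in $w$ and bounded below on $[0,\infty)\times[\eta,\infty)$ for each $\eta>0$.
\begin{enumerate}
\item[(a)] If $U$ is a supersolution of \eqref{hjb}, then $U\ge V$.
\item[(b)] Suppose that $U$ solves \eqref{hjb}, $U\le\Phi$, $U'\in C^{1,2}$ and $U'>0>U''$. Suppose also that $U_i'(t,w)\to\infty$ as $w\downarrow0$, locally uniformly in $t$. Then $U=V$, and the statements about \eqref{feedback} in Proposition \ref{p:smooth} hold.
\end{enumerate}
\end{lem}
\proof (a) Since $r_i\ge0$ and $v_i$ is nondecreasing, $U(t,w+\eta)$ is a supersolution on $w\ge0$, and it is bounded below. Apply It\^o's formula to it along an admissible policy, up to time $T$ or the first time that wealth reaches a large level. Let this level and then $T$ tend to infinity. The positive part of the utility is integrable, the negative part converges monotonically, and $\Delta_T\le e^{-\delta_0(T-t)}$. So the expected utility is at most $U_i(t,w+\eta)$. Let $\eta\downarrow0$.

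(b) The feedback built from $U$ is locally Lipschitz in $w$, locally uniformly in $t$. Solving between the jumps of $\xi$ gives a unique strong solution up to its exit time from $(0,\infty)$. It cannot explode upward, because $X$ is bounded and $c\ge0$. Differentiating \eqref{hjb} in $w$ gives, by the envelope theorem,
\begin{equation}\label{env}
\cL_i^{c^*,X^*}U'=-r_iU_i'-\beta_iv_i'\le0 .
\end{equation}
Thus $\Delta_sU'_{\xi_s}(s,W_s)$ is a nonnegative local supermartingale up to the exit time, and its paths are almost surely bounded. Hence $W$ cannot reach zero in finite time.

Let $\theta$ be the minimum of $T$ and the exit time from $(1/k,k)$. By It\^o's formula, $U_i(t,w)$ is at most the expected discounted utility up to $\theta$ plus $\E[\Delta_\theta\Phi(W_\theta)]$. Since $X$ is bounded, $\sup_{s\le T}W_s$ is integrable, so we may let $k\to\infty$. Then let $T\to\infty$ and use Lemma \ref{l:bounds}. The policy yields at least $U_i(t,w)$, and (a) completes the proof. \qed

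The next three lemmas concern the \emph{basic problem}, which has one state, constant coefficients and $\beta=1$. Its HJB equation is
\begin{equation}\label{basic}
\delta V=\max_{X\in K}\{\mu\cdot X\,V'+\tfrac12X^\top\Sigma X\,V''\}+rwV'+\tilde u(V')+v(w).
\end{equation}

\begin{lem}\label{l:visc}
The value function of the basic problem is a viscosity solution of \eqref{basic} on $(0,\infty)$.
\end{lem}
\proof This is the standard dynamic programming argument; see Zariphopoulou (1994) and Fleming and Soner (2006, Chapter V). Let $\theta$ be the exit time from a compact interval around $w$, truncated at a fixed time. Then
\[
V(w)=\sup_{(c,X)}\E\Big[\int_0^\theta e^{-\delta s}\{u(c_s)+v(W_s)\}ds+e^{-\delta\theta}V(W_\theta)\Big].
\]
The inequality $\le$ follows by conditioning at $\theta$. For $\ge$, round $W_\theta$ down to a fine finite grid and continue with a nearly optimal policy for the grid point. This is admissible because the surplus can stay in the bond, and the loss is small because $V$ is continuous.

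By Lemma \ref{l:marg}, every test function has positive slope at its contact point, and there the right side of \eqref{basic} is finite and continuous. Constant controls and It\^o's formula give the supersolution inequality. Suppose that a test function touching strictly from above violated the subsolution inequality. It would then do so by a fixed margin on a small interval. It\^o's formula would keep the displayed expectation a fixed amount below $V(w)$ for all policies, which is impossible. \qed

\begin{lem}\label{l:reg}
Let $v\equiv0$, or let $v\in C^1$ with $v'>0$ and with $\log v'$ having a negative right derivative everywhere. Let $V$ be a concave viscosity solution of \eqref{basic} with positive one-sided derivatives and $V'(0+)=\infty$. Then $V\in C^3$ and $V''<0$. With $y=-\log V'$, $a=y'$ and $\nu=v'e^y$,
\begin{equation}\label{ode}
D(a)a'=\{C(y)-rw-H(a)\}a+\nu+r-\delta .
\end{equation}
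\end{lem}
\proof We use Minty's (1962) parametrization of a monotone graph. Parametrize the curve $\{(w,y):e^{-y}\in\partial V(w)\}$ by $\tau=w+y\in\R$. The functions $w(\tau)$ and $y(\tau)$ are nondecreasing and Lipschitz, and $\dot w+\dot y=1$. Put $p=e^{-y}$ and define the continuous function
\[
z(\tau)=\frac{\delta V(w)-\tilde u(p)-v(w)}p-rw .
\]

{\bf Step 1.} We show that $z=H(\dot y/\dot w)$ at every $\tau_0$ where $\dot w$ exists. Write $w_0,y_0,p_0$ for the values at $\tau_0$.

If $\dot w(\tau_0)>0$, then $V$ has a second-order expansion at $w_0$ with $V''=-p_0\dot y/\dot w$. The two viscosity inequalities give the claim. Almost every wealth level is of this kind. Taking one-sided limits, we get $z\ge0$ at both ends of each interval $\partial V(w)$. For fixed $w$, the product $pz$ is concave in $p$. Hence $z\ge0$ on the whole curve.

If $\dot w(\tau_0)=0$, then $(y-y_0)/(w-w_0)\to+\infty$ as $w\to w_0$ along the curve, $w\ne w_0$. So for every $k$, the function $V(w_0)+p_0(w-w_0)-\frac12kp_0(w-w_0)^2$ touches $V$ from above near $w_0$. The subsolution inequality gives $z(\tau_0)\le H(k)$. Hence $z(\tau_0)=0=H(\infty)$.

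By continuity, $0\le z\le H(0)$ everywhere. Put $a=H^{-1}(z)\in[0,\infty]$. Then $\dot w=1/(1+a)$ almost everywhere, and the right side is continuous. So $w$, $y$ and $z$ are $C^1$, and differentiation gives
\begin{equation}\label{zdot}
\dot z=\{z+rw-C(y)\}\dot y+(\delta-r-\nu)\dot w .
\end{equation}

{\bf Step 2.} We show that $z>0$. Suppose that $z(\tau_0)=0$. At this point $\dot w=0$, $\dot y=1$ and $\dot z=0$, so $rw=C(y)$. Nearby, $\dot w\le1/a\le kz$ by Lemma \ref{l:H}.

If $u\not\equiv0$, then $rw-C(y)$ has derivative $-C'<0$ at $\tau_0$. By \eqref{zdot}, $\dot z<kz$ just to the right of $\tau_0$. This makes $z$ negative, a contradiction. If $u\equiv0$, then $r=0$, and $|\dot z|\le kz$ near every zero of $z$. By Gronwall's inequality the zero set is open as well as closed. Then $w$ is constant, which is absurd.

{\bf Step 3.} We show that $\zeta=H(0)-z>0$. Suppose that $\zeta(\tau_0)=0$. At this point $\dot y=0$, $\dot w=1$ and $\dot z=0$, so $\nu=\delta-r$. Nearby, $\dot y\le a\le\zeta/D(1)$.

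If $v\not\equiv0$, then $\log\nu$ has a negative right derivative at $\tau_0$. By \eqref{zdot}, $\dot\zeta<k\zeta$ just to the right of $\tau_0$. This makes $\zeta$ negative, a contradiction. If $v\equiv0$, then $\delta=r$, and $|\dot\zeta|\le k\zeta$ near every zero of $\zeta$. Then $y$ is constant, contrary to $V'(0+)=\infty$.

Thus $0<a<\infty$ everywhere, and $\tau\mapsto w$ is a $C^1$ diffeomorphism. Moreover $dy/dw=a=H^{-1}(z)$ is $C^1$. Hence $V\in C^3$ and $V''<0$. Dividing \eqref{zdot} by $\dot w$ gives \eqref{ode}. \qed

We shall use the following \emph{sign principle}. Consider a linear system of two first-order equations with continuous coefficients. If the off-diagonal coefficients and the source terms are nonnegative, then a solution with nonnegative components keeps this property to the right. To see this, remove the diagonal terms by integrating factors and iterate the integral equations.

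\begin{lem}\label{l:dara}
In Lemma \ref{l:reg}, suppose also that each of $u,v$ is zero or is $C^3$ with nonincreasing absolute risk aversion, and that $V'$ satisfies \eqref{ends}. Then $a'<0$, $a(0+)=\infty$ and $a(\infty)=0$. In particular, $V\in\cD$.
\end{lem}
\proof Let $A=A_v$, with $A=0$ if $v\equiv0$. Then $\nu'=\nu(a-A)$. Write $C,C',C''$ for the values at $y(w)$, and note that $C',C''\ge0$. Define
\begin{equation}\label{PQ}
P=D(a)a',\qquad Q=C'a-r+\nu\Big(1-\frac Aa\Big),\qquad G=C-rw-H(a)+aD(a).
\end{equation}
The right side of \eqref{ode} is $C^1$, with derivative $Ga'+aQ$. So $P$ is $C^1$, although $D$ need not be. Differentiating $Q$ as well, we obtain
\begin{equation}\label{system}
P'=\frac GD\,P+aQ,\qquad Q'=\frac{C'+\nu A/a^2}D\,P+S,
\end{equation}
where
\begin{equation}\label{source}
S=C''a^2+\frac\nu a\{(a-A)^2-A'\}\ge0 .
\end{equation}
Suppose that $P(w_0)\ge0$ at some $w_0$.

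{\bf Case 1.} $Q(w_0)\ge0$. The sign principle gives $P\ge0$ on $[w_0,\infty)$. So $a\ge a(w_0)>0$ there, and $V'$ decays exponentially. This contradicts \eqref{ends}.

{\bf Case 2.} $Q(w_0)<0$. In the variable $-w$, the pair $(P,-Q)$ solves a system with the same off-diagonal coefficients and the same source. Hence $P\ge0$ on $(0,w_0]$. So $a\le a(w_0)$ there, and $V'(0+)<\infty$. This also contradicts \eqref{ends}.

Therefore $a'<0$. In the same way, \eqref{ends} excludes $a(\infty)>0$ and $a(0+)<\infty$. \qed

\noindent{\bf Proof of Propositions \ref{p:smooth} and \ref{p:main}.}

We use the following fact twice. Let concave functions $f_N$ with log-convex derivatives converge pointwise to a finite function $f$ with positive right derivative. Then $f_N\to f$ locally uniformly, and $f_N'\to f'$ at every point where $f$ is differentiable. The concave functions $-\log f_N'$ thus converge on a dense set, hence locally uniformly. So $f\in C^1$, $f'$ is log-convex, and $A_{f_N}\to(-\log f')'$ almost everywhere.

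In Steps 1 and 2 the coefficients do not depend on age.

{\bf Step 1.} Put $V_i^0=\Phi\in\cD$. Given $V^N$, let $V_i^{N+1}$ be the value of the basic problem with the market, constraint and consumption utility of state $i$, discount rate $\delta_i+q_i$, and utility of wealth
\[
\hat v_i^N=\beta_iv_i+\sum_{j\ne i}q_{ij}V_j^N .
\]
By induction, this problem satisfies Assumptions A and B, and Lemmas \ref{l:bounds}, \ref{l:marg} and \ref{l:visc}--\ref{l:dara} show that $V_i^{N+1}\in\cD$ solves its HJB equation classically. Since $(\hat v_i^N)'\ge\beta_iv_i'$, Lemma \ref{l:marg} gives
\begin{equation}\label{unif}
(V_i^{N+1})'(w)\ge k\,\omega(M_1w),
\end{equation}
with $k$ independent of $N$.

Lemmas \ref{l:bounds} and \ref{l:ver}(a) give $V^1\le\Phi=V^0$. The construction is monotone, so $V^{N+1}\le V^N$ for all $N$. It follows that each $V^{N+1}$ is a supersolution of \eqref{hjb}. By Lemma \ref{l:ver}(a), $V^N\ge V\ge\Psi$.

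{\bf Step 2.} Let $U_i=\lim_NV_i^N$. Its derivative is log-convex and obeys \eqref{unif}. It tends to zero at infinity because $U_i\le\Phi$. Viscosity solutions are stable under locally uniform limits, so $U_i$ solves \eqref{basic} in the viscosity sense, with discount rate $\delta_i+q_i$ and utility of wealth
\[
\hat v_i=\beta_iv_i+\sum_{j\ne i}q_{ij}U_j .
\]
Either $\hat v_i\equiv0$, or $\log\hat v_i'$ is convex and tends to $-\infty$. In the latter case its right derivative is negative everywhere. Lemma \ref{l:reg} now gives $U_i\in C^3$ and $U_i''<0$ for all $i$. Hence $\hat v_i\in C^3$, and Lemma \ref{l:dara} applies. By Lemma \ref{l:ver}(b), $U=V$. This proves Propositions \ref{p:smooth} and \ref{p:main}(a) for coefficients that do not depend on age.

We now allow age dependence. It suffices to prove regularity for $t>0$, since the coefficients can be extended as constants to $[-1,0]$ and the origin of time can be shifted.

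{\bf Step 3.} Let a counter on $\{0,\dots,N^2\}$ move up by one at rate $N$ until it reaches $N^2$, independently of $(Z,\xi)$. Consider the problem whose states are the pairs $(i,l)$, where state $(i,l)$ has the coefficients of state $i$ at age $l/N$. Step 2 applies to it. Let $U_i^N(t,\cdot)$ be its value function in state $(i,\lfloor Nt\rfloor)$, for $t\le N$. For $t\le N-1$, the function $U^N$ solves \eqref{hjb} with coefficients taken at age $\lfloor Nt\rfloor/N$ and with $\partial_tU_i$ replaced by
\begin{equation}\label{diffq}
N\{U_i^N(t+1/N,w)-U_i^N(t,w)\}.
\end{equation}

Assumption B holds with the same constants for all $N$, so $\Psi\le U^N\le\Phi$. By Markov's inequality, the counter advances by at most $2N$ in one unit of time with probability at least $1/2$. Lemma \ref{l:marg} therefore gives
\begin{equation}\label{unifT}
(U_i^N)'(t,w)\ge k_T\,\omega(M_1w)\qquad(t\le T),
\end{equation}
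with $k_T>0$ independent of $N$.

Fix a compact set of $(t,w)$. On it, $(U_i^N)'$ is bounded above by concavity and away from zero by \eqref{unifT}. The risk aversion of $U_i^N$ is then bounded, because it is the derivative of the concave function $-\log(U_i^N)'$. By the equation, \eqref{diffq} is bounded too. All these bounds are uniform in $N$. So a subsequence converges locally uniformly to a locally Lipschitz function $U$, which satisfies $\Psi\le U\le\Phi$ and \eqref{unifT}.

Fix $i$ and put $y=-\log U_i'$ and $a=y'$. By the fact above, $y$ is concave in $w$, and the risk aversions converge to $a$ almost everywhere. Dominated convergence gives, almost everywhere,
\begin{equation}\label{ae}
\partial_tU_i+U_i'\{H(t,a)+rw\}+\tilde u(U_i')+\hat v_i=(\delta_i(t)+q_i)U_i ,
\end{equation}
where $\hat v_i$ is defined as in Step 2.

The function $a$ is locally bounded. It is also locally bounded away from zero, because $y$ is concave and, by $\Psi\le U\le\Phi$, tends to infinity with $w$ uniformly in $t$. Comparing $U_i'$ with a difference quotient of step $h$ gives, locally,
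\[
|U_i'(t,w)-U_i'(s,w)|\le k(h+|t-s|/h).
\]
So $U_i'$ is locally H\"older continuous in $(t,w)$.

{\bf Step 4.} Differentiate \eqref{ae} in $w$ and divide by $-U_i'$. In the sense of distributions,
\begin{equation}\label{yt}
\partial_ty=\partial_w[H(t,a)]+F,\qquad F=\{C(y)-rw-H(t,a)\}a+\nu+r-\delta_i(t)-q_i ,
\end{equation}
where $\nu=\hat v_i'e^y$. The chain rule used here follows by mollification, since $U_i'$ is positive and Lipschitz in $w$, and its time derivative is the $w$-derivative of a locally bounded function.

For a function $f$ and small $h>0$, put
\[
f^h(t,w)=\frac{f(t,w+h)-f(t,w)}h,\qquad \langle f\rangle_h(t,w)=\frac1h\int_w^{w+h}f(t,x)\,dx .
\]
Also put $d_h=\int_0^1D(t,(1-\theta)a(t,w)+\theta a(t,w+h))\,d\theta$, so that $[H(t,a)]^h=-d_ha^h$. Then
\[
\partial_ty^h+\partial_w\big(d_h\,\partial_wy^h-\langle F\rangle_h\big)=0 .
\]
Locally and uniformly in $h$, the functions $y^h$ and $\langle F\rangle_h$ are bounded, and $d_h$ lies between positive constants. After reversing time, estimate (B1) of Appendix B bounds a H\"older norm of $y^h$. Letting $h\downarrow0$ shows that $a$ is locally H\"older continuous.

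Now $d_h$ and $\langle F\rangle_h$ have local H\"older bounds that are uniform in $h$, and $\partial_wy^h=a^h$ is H\"older continuous for each $h$. Estimate (B2) gives a uniform H\"older bound on $a^h$. Hence $a'$ exists and is continuous. By \eqref{ae} and \eqref{yt}, $U_i$ and $U_i'$ are $C^{1,2}$. Lemma \ref{l:ver}(b) gives $U=V$, which proves Proposition \ref{p:smooth}.

{\bf Step 5.} We know that $a'\le0$, and \eqref{ends} gives $a(t,0+)=\infty$ and $a(t,\infty)=0$. It remains to prove that $a'$ does not vanish.

Define $G,Q,S$ by \eqref{PQ} and \eqref{source}, with $A$ the risk aversion of $\hat v_i(t,\cdot)$. Since $\hat v_i'$ is zero or log-convex, $S\ge0$. As in Lemma \ref{l:dara},
\[
F'=Ga'+aQ,\qquad Q'=(C'+\nu A/a^2)a'+S,
\]
and these functions are continuous. By \eqref{yt},
\[
\partial_ta^h+\partial_w\big(d_h\,\partial_wa^h+(\partial_wd_h)a^h-\langle F'\rangle_h\big)=0 .
\]
Here $a^h$, $\partial_wd_h$ and $\langle F'\rangle_h$ are locally bounded uniformly in $h$. The energy bound in (B1) shows that $a''\in L^2_{\rm loc}$. Differentiating \eqref{yt} twice in $w$, we find that $\chi=-a'\ge0$ is a weak solution of
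\[
-\partial_t\chi-\partial_w\big(D\chi'+(D_w-G)\chi\big)+\Big(Q+aC'+\frac{\nu A}a\Big)\chi=aS\ge0 ,
\]
where $D_w=\partial_w[D(t,a)]$. All coefficients are locally bounded. If $\chi(t_0,w_0)=0$, then (B3) gives $\chi(t,\cdot)\equiv0$ for $t>t_0$. This contradicts $a(t,0+)=\infty$. Proposition \ref{p:main}(a) is proved.

Part (b) follows because $a$ is jointly continuous and $a(t,\cdot)$ is a decreasing bijection of $(0,\infty)$. Part (c) follows from Lemma \ref{l:H}. Indeed, $X^\top\Sigma X=2D(a)$ and $\mu\cdot X=H(a)+aD(a)$ are nonincreasing in $a$, the latter having derivative $aD'(a)\le0$ almost everywhere. \qed

\noindent{\bf Proof of Proposition \ref{p:converse}.}

By Lemmas \ref{l:bounds}--\ref{l:reg}, $V\in C^3$, $V''<0$, and the optimal position is $\min\{\mu/(\sigma^2a),L\}$. Let $V_0(w)=f(w)/\delta$ in case (i) and $V_0(w)=f(\delta w)/\delta$ in case (ii). We claim that
\[
V_0(w)\le V(w)\le V_0(w+\mu L/\delta).
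\]
The policy $X=0$, $c=rw$ gives the first inequality. In case (i), $\E W_t\le w+\mu Lt$. In case (ii), $\E\int_0^\infty e^{-\delta t}c_t\,dt\le w+\mu L/\delta$. Jensen's inequality for the probability measure $\delta e^{-\delta t}dt\times\mathbb P$ then gives the second inequality.

By hypothesis, there are a number $a^*>0$ and nondegenerate compact intervals $J_1$ and $J_2$, with $J_1$ to the left of $J_2$, such that $A_{V_0}<a^*$ on $J_1$ and $A_{V_0}>a^*$ on $J_2$. Set $\mu=\sigma^2a^*L$ and let $L\downarrow0$. Then $V\to V_0$, so $V'\to V_0'$ by concavity. Thus the average of $a=(-\log V')'$ over each interval converges to that of $A_{V_0}$. For small $L$ there are $w_1\in J_1$ and $w_2\in J_2$ with $a(w_1)<a^*<a(w_2)$. Since $a^*=\mu/(\sigma^2L)$, the constraint binds at $w_1$ and is slack at $w_2$. \qed

\noindent{\bf Proof of Proposition \ref{p:power}.}

{\bf Step 1.} We show that $\Lambda=(1-R)V-wV'$ is positive. Scaling policies gives
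\begin{equation}\label{scale}
V(\theta w;\theta L)=\theta^{1-R}V(w;L),\qquad\theta>0 .
\end{equation}
Hence $\theta^{R-1}V(\theta w;L)=V(w;L/\theta)$ is nonincreasing in $\theta$. Differentiating at $\theta=1$ gives $\Lambda\ge0$. From \eqref{hjb}, \eqref{env} and the homogeneity of \eqref{crra},
\[
\cL^{c^*,X^*}\Lambda=-X^*(\mu V'+\sigma^2X^*V'').
\]
The right side is zero on $(0,W^*]$ and negative on $(W^*,\infty)$. So $\Lambda\not\equiv0$, and the strong minimum principle gives $\Lambda>0$.

{\bf Step 2.} We work on $(0,W^*]$ in the variable $x=\log w$. Put
\[
\kappa=\frac{\mu^2}{2\sigma^2},\qquad\rho=wa,\qquad\psi=-\log(w^RV'),\qquad \hat c=\frac{c^*}w=\alpha^{1/R}e^{\psi/R},\qquad\nu=\beta e^\psi .
\]
Then $\psi_x=\rho-R$, and $\psi$ is bounded above by Lemma \ref{l:marg}. In this region $H=\kappa/a$ and $D=\kappa/a^2$, so \eqref{ode} reads
\begin{equation}\label{tol}
\kappa\,(1/a)'=\kappa+\delta-\rho\hat c-\nu .
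\end{equation}
Let $E=\kappa/\rho+\rho\hat c+\nu-\kappa-\delta$. Since $1/a=w/\rho$, we obtain
\begin{equation}\label{plane}
(\rho-R)_x=\frac{\rho^2}\kappa E,\qquad
E_x=\Big(\frac{\rho^2\hat c}\kappa-1\Big)E+\Big(\frac{\rho\hat c}R+\nu\Big)(\rho-R).
\end{equation}
This is a homogeneous linear system for $(\rho-R,E)$ with positive off-diagonal coefficients. By the sign principle, the two closed quadrants in which the signs agree are invariant to the right. So if the signs are strictly opposite at one point, they stay so at all points to its left. We exclude three cases.

{\bf Case 1.} $\rho<R$ and $E>0$ on some interval $(-\infty,x_0]$. Then $\psi_x\le\rho(x_0)-R<0$ there. So $\psi\to+\infty$ as $x\to-\infty$, contrary to the upper bound.

{\bf Case 2.} $\rho>R$ and $E<0$ on some interval $(-\infty,x_0]$. As $x\to-\infty$, $\rho$ increases to a limit $\rho_\infty>R$, and $\psi\to-\infty$. The limit is finite, since otherwise $V'\ge kw^{-m-2}$ near zero, contrary to $V\ge\Psi$. Thus $E\to\kappa/\rho_\infty-\kappa-\delta$. This number is zero by \eqref{plane}, because $\rho$ converges. But then $E\ge\kappa/\rho-\kappa/\rho_\infty>0$, a contradiction.

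{\bf Case 3.} $\rho\le R$ and $E\le0$ throughout. Then $\rho$ and $\psi$ are nonincreasing in $x$. As $x\to-\infty$, the upper bound on $\psi$ forces $\rho\to R$ and gives $\psi$ a finite limit. So $E$ converges, and its limit is zero as in Case 2. The HJB equation gives
\[
\frac{\delta\Lambda}{wV'}=\frac{(1-R)\kappa}\rho+R\hat c+\nu-\delta=E+(\rho-R)\Big(\frac\kappa\rho-\hat c\Big),
\]
which therefore tends to zero as $x\to-\infty$. If $R>1$, the middle expression is nonincreasing in $x$, so $\Lambda\le0$. If $R<1$, then $wV'=w^{1-R}e^{-\psi}\to0$, so $\Lambda(0+)=0$. Since $\Lambda'=(\rho-R)V'\le0$, again $\Lambda\le0$. Both conclusions contradict Step 1.

{\bf Step 3.} By Cases 1 and 2, $(\rho-R)E\ge0$ throughout. By Case 3 the solution of \eqref{plane} is not identically zero, so it never meets the origin. It thus stays in one closed quadrant, and by Case 3 this is the nonnegative one. There the positive off-diagonal coefficients make both components strictly positive at all later points. Since every point has earlier points, $\rho>R$ and $E>0$ on $(0,W^*]$.

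Hence $\rho$, $\psi$ and $\rho\hat c+\nu$ are strictly increasing on $(0,W^*]$. Part (a) follows from $X^*=\mu/(\sigma^2a)$, equation \eqref{tol} and $a'<0$. Part (b) follows because $X^*/w$ equals $\mu/(\sigma^2\rho)$ below the threshold and $L/w$ above it. Part (c) follows from $(c^*)'=\rho\hat c/R$. \qed

\noindent{\bf Proof of Corollary \ref{c:cap}.}

By \eqref{scale}, $X^*(w;L)=LX^*(w/L;1)$, so $W^*$ is proportional to $L$. Proposition \ref{p:power}(b) at $w=W^*$ gives the lower bound. Below the threshold, $\partial X^*/\partial w>0$ by Proposition \ref{p:power}(a). Also $w\,\partial X^*/\partial w=X^*(1-\rho_x/\rho)<X^*$, because $E>0$. Hence $\partial X^*/\partial L=(X^*-w\,\partial X^*/\partial w)/L$ lies in $(0,1)$. \qed

\section*{Appendix B. Linear parabolic estimates}

Let $\mathcal O=(t_1,t_2)\times(w_1,w_2)$ be a bounded rectangle, and let $\mathcal O'$ be a compact rectangle inside it. Let $d$ be measurable with $1/k\le d\le k$, and let $\phi$ be continuous with $\partial_w\phi\in L^2(\mathcal O)$. Equations are understood in the weak sense, and H\"older norms refer to the parabolic distance.

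\begin{enumerate}
\item[(B1)] Suppose that $\partial_t\phi-\partial_w(d\,\partial_w\phi+g)=0$ with $|\phi|,|g|\le k$. Then the $L^2(\mathcal O')$ norm of $\partial_w\phi$ and a H\"older norm of $\phi$ on $\mathcal O'$ are bounded. The exponent and the bounds depend only on $k$, $\mathcal O$ and $\mathcal O'$. These are the local energy inequality and the De Giorgi--Nash estimate; see Lady\v zenskaja, Solonnikov and Ural'ceva (1968, Chapter III, in particular Theorem 10.1).

\item[(B2)] Suppose in addition that $d$, $g$ and $\partial_w\phi$ are H\"older continuous with a common exponent in $(0,1)$. Then the H\"older norm of $\partial_w\phi$ on $\mathcal O'$ is bounded in terms of the data in (B1), the exponent, and the H\"older norms of $d$ and $g$. This is the interior Schauder estimate in divergence form; see Lieberman (1996, Theorem 4.8).

\item[(B3)] Suppose that $\phi\ge0$ and $\partial_t\phi-\partial_w(d\,\partial_w\phi+g_1\phi)+g_2\phi\ge0$, with $g_1$ and $g_2$ bounded. If $\phi$ vanishes at $(t_0,w_0)\in\mathcal O$, then it vanishes on $(t_1,t_0)\times(w_1,w_2)$. This is the strong minimum principle given by the weak Harnack inequality of Trudinger (1968).
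\end{enumerate}

\section*{References}
{\small\parindent 0pt

Bian, B., S. Miao and H. Zheng (2011). Smooth value functions for a class of nonsmooth utility maximization problems. \emph{SIAM J. Financial Math.} 2, 727--747.

Borell, C. (2007). Monotonicity properties of optimal investment strategies for log-Brownian asset prices. \emph{Math. Finance} 17, 143--153.

Bouchard, B., N. El Karoui and N. Touzi (2005). Maturity randomization for stochastic control problems. \emph{Ann. Appl. Probab.} 15, 2575--2605.

Carr, P. (1998). Randomization and the American put. \emph{Rev. Financial Stud.} 11, 597--626.

Carroll, C. D. and M. S. Kimball (1996). On the concavity of the consumption function. \emph{Econometrica} 64, 981--992.

Fleming, W. H. and H. M. Soner (2006). \emph{Controlled Markov Processes and Viscosity Solutions}, 2nd ed. Springer.

K\"allblad, S. and T. Zariphopoulou (2017). On the Black's equation for the risk tolerance function. arXiv:1705.07472.

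Lady\v zenskaja, O. A., V. A. Solonnikov and N. N. Ural'ceva (1968). \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society.

Lieberman, G. M. (1996). \emph{Second Order Parabolic Differential Equations}. World Scientific.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29, 341--346.

Pratt, J. W. (1964). Risk aversion in the small and in the large. \emph{Econometrica} 32, 122--136.

Tian, W. and Z. Zhu (2020). A portfolio choice problem under risk capacity constraint. arXiv:2005.13741.

Tian, W. and Z. Zhu (2022). Smoothness of the value function for optimal consumption model with consumption-wealth utility and borrowing constraint. arXiv:2210.01016.

Trudinger, N. S. (1968). Pointwise estimates and quasilinear parabolic equations. \emph{Comm. Pure Appl. Math.} 21, 205--226.

Vila, J.-L. and T. Zariphopoulou (1997). Optimal consumption and portfolio choice with borrowing constraints. \emph{J. Econom. Theory} 77, 402--431.

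Xia, J. (2011). Risk aversion and portfolio selection in a continuous-time model. \emph{SIAM J. Control Optim.} 49, 1916--1937.

Zariphopoulou, T. (1994). Consumption-investment models with constraints. \emph{SIAM J. Control Optim.} 32, 59--85.

}
\end{document}
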